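# Acceleration with Few Dense Vectors: Fast $\ell_1$ Rates for Coordinate Descent, LASSO and Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data are sparse, accelerated variance reduced methods can confine their dense operations to the ends of epochs. When the *solution* is sparse, or small in $\ell_1$ norm, accelerated black-box methods still read about $\sqrt\kappa$ dense gradients. Here $\kappa=L\|x^*\|_1^2/\epsilon$.

We introduce an accelerated coordinate method (AccBox) that reads only $\tilde O(d+\sqrt{d\kappa})$ directional derivatives in dimension $d$, in place of $d\sqrt\kappa$. For linear models with $n$ samples it runs in time $\tilde O(nd+n\sqrt{d\kappa})$. As a consequence, an $n\times d$ zero-sum game with $n\le d$ can be solved in time $\tilde O(nd+n\sqrt d/\epsilon)$. This improves the accuracy-dependent term of the variance reduction bound by a factor $\sqrt{d/n}$.

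We also show that no dense vector has to be stored. On the simplex, for $d\ge\kappa$, a method with $\mathrm{poly}(\kappa,\log d)$ memory reads only $\tilde O(d\kappa^{1/3})$ derivatives.

## 1 Introduction

We study the composite convex problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)\triangleq f(x)+g(x)\Big\},\qquad g(x)=\sum_{j=1}^d g_j(x_j).\tag{1}$$

The function $f$ is $L$-smooth in the $\ell_1$ norm, and some minimizer satisfies $\|x^*\|_1\le R$. We write $\kappa=LR^2/\epsilon$, where $\epsilon$ is the target accuracy. The main examples are linear models $f(x)=\frac1n\sum_i f_i(\langle a_i,x\rangle)$, such as LASSO and $\ell_1$-regularized logistic regression. Smoothed matrix games also have this form.

Accelerated gradient descent solves Problem (1) with $\tilde O(\sqrt\kappa)$ gradients (Nesterov, 2005). In high dimension this number is nearly optimal (Guzmán & Nemirovski, 2015). Each gradient has $d$ entries, so the method reads $\tilde O(d\sqrt\kappa)$ numbers. Accelerated coordinate descent (Fercoq & Richtárik, 2015) makes sparse updates, but its bound is no better when $x^*$ has few nonzero entries. Frank–Wolfe keeps sparse iterates, but it needs $\kappa$ gradients (Jaggi, 2013).

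For finite sums, accelerated variance reduction gives running time $\tilde O(nd+d\sqrt{n\kappa})$ (Allen-Zhu, 2017). Zhou, Shang & Cheng (2018) asked how few vectors such a method must track. Their algorithm MiG couples a single inner vector with a fixed snapshot, so that its inner loop is an ordinary non-accelerated method. Zhou, So & Cheng (2021) used this structure to obtain acceleration with sparse inner updates. In both works the sparsity comes from the data. On dense data every update is dense, however sparse the solution is. This suggests the following question.

**If the solution is small in $\ell_1$ norm, how many dense vectors must an accelerated algorithm read, and how many must it store?**

Our results have the following features.

- **Few dense reads.** AccBox changes one coordinate per inner step. It uses $\tilde O(d+\sqrt{d\kappa})$ directional derivatives, which is the size of $\tilde O(1+\sqrt{\kappa/d})$ gradients. This does not contradict the lower bound above, because the method visits many points and reads very little at each.
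- **Faster linear models.** AccBox runs in time $\tilde O(nd+n\sqrt{d\kappa})$. This is nearly linear in the size of the data matrix whenever $\kappa\le d$.
- **Faster matrix games.** Zero-sum games and hard-margin SVM can be solved in time $\tilde O(nd+n\sqrt d/\epsilon)$, with strategies for both players.
- **No dense storage.** A second algorithm, for the simplex, stores no dense vector and still reads fewer numbers than Nesterov's method.

Table 1 collects the bounds.

**Table 1.** Bounds up to logarithmic factors. "Time" refers to linear models. The first and last rows are for smooth objectives on a simplex or an $\ell_1$ ball, and the last row assumes $d\ge\kappa$.

| Algorithm | Derivatives of $f$ read | Time | Stores a dense vector |
|---|---|---|---|
| Frank–Wolfe | $d\kappa$ | $nd\kappa$ | no |
| Accelerated gradient or coordinate descent | $d\sqrt\kappa$ | $nd\sqrt\kappa$ | yes |
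| Accelerated variance reduction | – | $nd+d\sqrt{n\kappa}$ | yes |
| AccBox (Theorems 2 and 3) | $d+\sqrt{d\kappa}$ | $nd+n\sqrt{d\kappa}$ | yes |
| Algorithm 3 (Theorem 4) | $d\kappa^{1/3}$ | – | no |

## 2 Notations

Throughout, $d\ge2$. We write $e_j$ for the $j$th unit vector and $\nabla_j$ for the $j$th partial derivative. A differentiable function $f$ is *$L$-smooth* if

$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1\quad\text{for all }x,y.$$

This implies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|_1^2$.

A *probe* returns the single number $\langle\nabla f(x),v\rangle$, for a point $x$ and a direction $v$ chosen by the algorithm. A full gradient costs $d$ probes. Running times count operations on real numbers.

**Assumption 1 (Composite).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. Each $g_j$ is known, closed, proper and convex. We know numbers $R$ and $E$ such that some minimizer has $\|x^*\|_1\le R$ and $F(0)-F(x^*)\le E$.

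**Assumption 2 (Linear model).** We have $f(x)=\Phi(Ax)$ for a given $A\in\mathbb R^{n\times d}$, and $\nabla\Phi$ can be evaluated in time $O(n)$. Each $g_j$ is piecewise quadratic on its domain, with $O(1)$ pieces.

The allowed failure probability is $p$. The notation $\tilde O$ hides factors polynomial in $\log(nd/p)$, $\log(2+\kappa)$ and $\log(2+E/(LR^2))$.

## 3 An Accelerated Algorithm with Few Dense Reads

We first give a non-accelerated inner loop and then accelerate it with the coupling of MiG. The proofs of all theorems are in the Supplementary Material.

### 3.1 The Inner Loop

Let $G(x)=\phi(x)+\sum_jh_j(x_j)$, where $\phi$ is convex and $\hat L$-smooth and each $h_j$ is closed, proper and convex. We are given a starting point $x^0$, a distance $\rho>0$ and a gap $\Delta>0$. Set

$$m=d+\frac{16\hat L\rho^2}{\Delta},\qquad \tau=\frac{\Delta}{16\rho},\qquad \alpha=\frac{16m\Delta}{\rho},\qquad T=\lceil2304\,m\log_2d\rceil .$$

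We would like to sample coordinate $j$ in proportion to the distance it has to travel. That distance is unknown, so the algorithm keeps a guess $\delta_j$ for it. The guesses are the radii of a box around $x^0$.

The box has $2d$ *faces* $k=(j,\varsigma)$, with $\varsigma\in\{-1,+1\}$. Face $k$ lies at position $t_k=x_j^0+\varsigma\delta_j$. Its *pressure* at the current point $x$ is

$$b_k=-\varsigma\nabla_j\phi(x)-\lambda_k-2\tau,\qquad \lambda_k=\min\big\{h_j'(t_k;\varsigma),\ 20\hat L\rho-\varsigma\nabla_j\phi(x^0)\big\}.\tag{2}$$

Here $h_j'(t_k;\varsigma)$ is the one-sided derivative in the outward direction. It is taken to be $+\infty$ if $t_k\notin\operatorname{dom}h_j$. A positive pressure means that the linearized objective is still decreasing at the face.

**Algorithm 1: Box$(G,x^0,\rho,\Delta)$**

Set $x=x^0$, $\delta_j=\rho/d$ for every coordinate $j$, and $c_k=\alpha$ for every face $k$. Perform the following iteration at most $T$ times, and only while $W\triangleq\sum_j\delta_j\le40\rho$.

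1. Draw $U$ uniformly from $(0,1]$. Face $k$ *fires* if $|b_k|\ge Uc_k$.
2. Draw a coordinate $i$ with probability $\delta_i/W$. Add to $x_i$ the value of $u$ that minimizes $\nabla_i\phi(x)u+\frac{\hat L}2u^2+\tau|u|+h_i(x_i+u)$.
3. For each face $k=(j,\varsigma)$ that fired, double $\delta_j$ if its pressure was positive, and double $c_k$ if its pressure was negative.
4. If $|x_i-x_i^0|>\delta_i/2$, set $\delta_i=4|x_i-x_i^0|$.
5. For each $j$ whose radius grew, reset the counters $c_k$ of its two faces to $\alpha$.

Return $x$.

Three remarks explain the design.

- *Growing the box.* A radius doubles at a rate proportional to the positive pressure on its faces. The large values needed to explain a large optimality gap are therefore noticed quickly.
- *The counters.* A face with persistently negative pressure is examined less and less often. In expectation, $c_k$ grows by exactly the negative pressure it receives. This pays for the delay if the pressure later turns positive. It also keeps the expected number of firings in the whole run at $\tilde O(d)$.
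- *Finding the faces that fire.* Step 1 does not compute all the pressures. They are affine in $\nabla\phi(x)$, so a linear sketch can find the large ratios $|b_k|/c_k$ with few probes.

**Theorem 1 (Inner loop).** *Suppose that $G(x^0)-\inf G\le\Delta$, and fix any $y$ with $\|y-x^0\|_1\le\rho$. Algorithm 1 can be implemented with $m\cdot\mathrm{polylog}(m)$ probes of $\phi$. It never increases $G$. With probability at least $1/4$, its output satisfies*

$$G(x)\le G(y)+\tfrac34\Delta.$$

#### 3.1.1 Comparison with Related Methods

The term $\hat L\rho^2/\Delta$ is the iteration count of greedy coordinate descent (Nutini et al., 2015; Karimireddy et al., 2019). The greedy rule inspects a full gradient at each step, or calls a nearest-neighbor structure (Dhillon et al., 2011). Theorem 1 attains the same count at polylogarithmic cost per step, after an additive cost of $\tilde O(d)$.

Bandit methods also learn sampling probabilities (Borsos et al., 2018; Salehi et al., 2018). They learn from the sampled index. Our radii learn from all coordinates through the sketch.

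Several ingredients are borrowed. Doubling the weights of violated constraints is due to Clarkson (1995). The $c_k$ are approximate counters in the sense of Morris (1978). Sketches are used to detect large changes in interior-point methods (van den Brand et al., 2020), and our tree of sketches follows Dong, Lee & Ye (2021). To our knowledge, the box scheme and its amortized analysis are new.

### 3.2 AccBox for Non-strongly Convex Objectives

Theorem 1 costs only $\tilde O(d)$ as long as $\hat L\rho^2/\Delta=\tilde O(d)$. We therefore let each epoch solve a subproblem with this condition number.

The subproblems need a separable regularizer. Let $\beta=R/d$, and define $\omega_0$ by $\omega_0(0)=\omega_0'(0)=0$ and

$$\omega_0''(t)=\frac1{2^q\beta}\qquad\text{when }2^q\beta\le|t|+\beta<2^{q+1}\beta,\quad q=0,1,\dots$$

Put $\omega(z)=\sum_j\omega_0(z_j)$. This is a piecewise quadratic version of the hyperbolic entropy of Ghai, Hazan & Singer (2020). The remaining parameters are

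$$\Omega=2R\log(1+d),\qquad \mathcal S=\Big\lceil\sqrt{\tfrac{2\Omega LR}{d\epsilon}}\Big\rceil,\qquad B_s=\frac{ds^2}{LR},\qquad \xi=\frac{R}{10^5d\mathcal S^2},$$

together with a repetition count $J=\tilde O(1)$ that is fixed in the proof.

**Algorithm 2: AccBox**

Set $\tilde x_0=\mu_0=0$. For $s=1,\dots,\mathcal S$:

1. Set $a_s=B_s-B_{s-1}$ and $\theta=a_s/B_s$, and define
$$G_s(z)=B_sf\big(\theta z+(1-\theta)\tilde x_{s-1}\big)+\langle\mu_{s-1},z\rangle+B_sg(z)+\omega(z).$$
2. Set $z=0$ and $\Delta=B_s(E+324L\Omega^2)$.
3. While $\Delta>\xi$, repeat the following call $J$ times, and then multiply $\Delta$ by $7/8$:
$$z\leftarrow\mathrm{Box}\Big(G_s+\tfrac{\Delta}{48\Omega}\|\cdot\|_1,\ z,\ 10\sqrt{\Omega\Delta},\ \Delta\Big).$$
4. Set $\tilde x_s=\theta z+(1-\theta)\tilde x_{s-1}$ and $\mu_s=\mu_{s-1}+a_s\nabla f(\tilde x_s)$.

Return $\tilde x_{\mathcal S}$.

In each call, $\phi$ is the first term of $G_s$ and $\hat L=4d/R$. All other terms are separable.

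The point $\theta z+(1-\theta)\tilde x_{s-1}$ is the coupling of MiG. With accurate inner solves, the outer loop is a dual-averaging form of the contracting proximal method of Doikov & Nesterov (2020). Balancing the two terms of the inner cost is the idea of Catalyst (Lin et al., 2015).

**Theorem 2 (Non-strongly convex).** *Under Assumption 1, AccBox uses*

$$\tilde O\Big(d+\sqrt{dLR^2/\epsilon}\Big)$$

*probes, and $F(\tilde x_{\mathcal S})\le F(x^*)+\epsilon$ with probability at least $1-p$. More precisely, let $l_s$ be the affine tangent of $f$ at $\tilde x_s$. With that probability,*

$$F(\tilde x_{\mathcal S})\le\sum_{s=1}^{\mathcal S}\frac{a_s}{B_{\mathcal S}}\,l_s(w)+g(w)+\epsilon\qquad\text{for all }w\text{ with }\|w\|_1\le R.\tag{3}$$

Accelerated coordinate descent has leading term $d\sqrt{L\|x^*\|_2^2/\epsilon}$. Since $\|x^*\|_1\le\sqrt d\,\|x^*\|_2$, our accuracy-dependent term is never larger, up to logarithms. If $x^*$ has $k$ nonzero entries, it is smaller by a factor of at least $\sqrt{d/k}$. The gain uses probes in general directions, which are stronger than partial derivatives.

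### 3.3 Extensions

**Corollary 1 (Strongly convex).** *Suppose also that $F(x)-F(x^*)\ge\frac\sigma2\|x-x^*\|_1^2$ for all $x$, where $0<\sigma\le L$. Then $\tilde O(d+\sqrt{dL/\sigma})$ probes halve any known bound on the optimality gap, with probability at least $1-p$.*

*Proof.* Move the current point to the origin. If its gap is at most $E$, apply Theorem 2 with $R=\sqrt{2E/\sigma}$ and $\epsilon=E/2$. ∎

Theorem 2 also gives a distributed algorithm. Suppose $f$ is an average of functions held by different machines. The machines run identical copies of AccBox with shared randomness, and each probe is answered by averaging one number per machine. Each machine then sends and receives $\tilde O(d+\sqrt{d\kappa})$ numbers. No similarity between the local data sets is required.

## 4 Fast and Low-Memory Variants

### 4.1 Linear Models and Matrix Games

For a linear model, a probe in an arbitrary direction costs $O(nd)$ time. The directions used by AccBox change in few entries, so their products with $A$ can be maintained.

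**Theorem 3 (Running time).** *Under Assumptions 1 and 2, AccBox can be implemented in time $\tilde O\big(nd+n\sqrt{dLR^2/\epsilon}\big)$.*

Now consider the game $\min_{u\in\mathcal P_d}\max_{q\in\mathcal Q}q^\top Au$, where $\mathcal P_d$ is the probability simplex. We allow two settings.

- *Zero-sum games:* $\mathcal Q=\mathcal P_n$ and $|A_{ij}|\le1$.
- *Hard-margin SVM with $d$ points in $\mathbb R^n$:* $\mathcal Q$ is the Euclidean unit ball, and each column of $A$ has Euclidean norm at most 1.

**Corollary 2 (Matrix games).** *In both settings, for $0<\epsilon<1/2$, a pair $(u,q)$ with duality gap at most $\epsilon$ can be found with probability at least $1-p$ in time*

$$\tilde O\big(nd+n\sqrt d/\epsilon\big).$$

Table 2 compares this with the earlier bounds known to us.

**Table 2.** Running times for dense $n\times d$ zero-sum games with $n\le d$, up to logarithmic factors.

| Method | Time |
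|---|---|
| Nesterov (2005) | $nd/\epsilon$ |
| Grigoriadis & Khachiyan (1995) | $d/\epsilon^2$ |
| Carmon, Jin, Sidford & Tian (2019) | $nd+d\sqrt n/\epsilon$ |
| van den Brand et al. (2021) | $nd+n^{2.5}$ |
| Carmon, Jambulapati, Jin & Sidford (2024) | $nd+d(n/\epsilon)^{2/3}+n/\epsilon^2$ |
| Corollary 2 | $nd+n\sqrt d/\epsilon$ |

Our bound is never worse than the 2019 bound. It is never worse than the 2024 bound either, because $n\sqrt d/\epsilon\le nd+n/\epsilon^2$. For example, take $d=n^{6/5}$ and $\epsilon=n^{-3/5}$. Our time is then $\tilde O(n^{2.2})$, the size of the input, while every other entry of Table 2 is at least $n^{2.26}$.

Karmarkar, O'Carroll & Sidford (2026) solve these games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Our bound is at most the cost $nd\epsilon^{-2/3}$ of those products whenever $d\ge\epsilon^{-2/3}$.

### 4.2 A Variant without a Dense Vector

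AccBox stores $d$ radii. We now remove all dense storage, for a smooth convex $F$ on the simplex $\mathcal P_d$. This covers $\ell_1$ constraints and $\ell_1$ penalties, by writing a point as a convex combination of $0$ and the vectors $\pm Re_j$.

Define the *score* $r_j(x)=\langle\nabla F(x),x-e_j\rangle$, which costs one probe. A *step on $j$* is the Frank–Wolfe update

$$x\leftarrow x+\min\Big\{1,\frac{r_j(x)}{4L}\Big\}(e_j-x).$$

One phase reduces the optimality gap from $2\gamma$ to $\gamma$. During this phase we call $j$ *violated* if $r_j(x)>\gamma/2$.

**Algorithm 3: One phase of reweighted Frank–Wolfe**

Set $w_j=1$ for all $j$. For rounds $t=1,\dots,K$:

1. Draw indices from the equal mixture of the uniform distribution and $w/\|w\|_1$. Step on each drawn index that is violated. Stop after $N$ consecutive draws that are not violated, and call the current point $x_t$.
2. Scan all scores at $x_t$, and let $\mathcal V_t$ be the set of violated indices. Double $w_j$ for every $j\in\mathcal V_t$.
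3. If $\mathcal V_t$ is nonempty, step on the index with the largest score.

The values of $K$ and $N$ are fixed in the proof. Neither $w$ nor $\mathcal V_t$ is stored.

**Theorem 4 (No dense vector).** *Let $F$ be convex and $L$-smooth on $\mathcal P_d$, and let $\kappa=L/\epsilon$ satisfy $1\le\kappa\le d$. With probability at least $1-p$, an $\epsilon$-optimal point can be found with $\tilde O(d\kappa^{1/3})$ probes and $\tilde O(\kappa^{5/3})$ words of memory. Every probed point and direction has $O(\kappa)$ nonzero entries.*

In this range, the error after $K$ passes over the coordinates is $\tilde O(L/K^3)$, and no momentum is used.

The counting argument for the weights follows Clarkson (1995) and Assadi (2024). Smoothness turns it into a cube root. The same exponent appears in dual form in the ball-acceleration method of Carmon et al. (2021), which works with an explicit minimax representation. Theorem 4 needs only probes of $F$.

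## 5 Conclusion

We showed that acceleration in the $\ell_1$ geometry needs far less dense work than its gradient complexity suggests. With dense storage, $\tilde O(d+\sqrt{d\kappa})$ derivatives suffice, and this gives faster algorithms for LASSO and matrix games. Without dense storage, $\tilde O(d\kappa^{1/3})$ derivatives suffice on the simplex when $d\ge\kappa$.

We do not prove matching lower bounds for the terms $\sqrt{d\kappa}$ and $d\kappa^{1/3}$. The running times do not improve when $A$ is sparse. The constants and logarithmic factors have not been optimized, and we report no experiments.

---

# Supplementary Material

## A Useful Lemmas

At the start of every iteration of Algorithm 1, we have

$$\delta_j\ge\rho/d,\qquad |x_j-x_j^0|\le\delta_j/2,\qquad W\le40\rho.$$

In particular, $\|x-x^0\|_1\le20\rho$. Put $M=m/\rho=d/\rho+\hat L/\tau$, so that $\alpha=16M\Delta$. Define

$$\pi_j=-\min_u\Big\{\nabla_j\phi(x)u+\tfrac{\hat L}2u^2+\tau|u|+h_j(x_j+u)-h_j(x_j)\Big\}\ge0,$$

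$$\Gamma_j(t)=\nabla_j\phi(x)(x_j-t)+h_j(x_j)-h_j(t).$$

**Lemma 1 (One coordinate).** *Suppose that $G(x^0)-\inf G\le\Delta$. The following hold at the start of every iteration.*

*(a) The step $u$ on coordinate $j$ lowers $G$ by at least $\pi_j+\tau|u|$.*

*(b) If $|t-x_j^0|\le\delta_j$, then $\Gamma_j(t)\le2\tau|t-x_j|+M\delta_j\pi_j$.*

*(c) Each face $k$ of coordinate $j$ satisfies $-\alpha\le b_k\le2M\pi_j\le\alpha$. At most one of the two faces has positive pressure.*

*Proof.* Part (a) is the smoothness inequality. It shows that $G$ never increases and that $\pi_j\le\Delta$.

For (b), let $r=|t-x_j|\le\frac32\delta_j$. We may assume that $r>0$ and $h_j(t)<\infty$. Put $\eta=\min\{1,2\tau/(\hat Lr)\}$, and try $u=\eta(t-x_j)$ in the definition of $\pi_j$. Convexity of $h_j$ gives

$$\pi_j\ge\eta\Gamma_j(t)-\tau\eta r-\tfrac{\hat L}2\eta^2r^2\ge\eta\big(\Gamma_j(t)-2\tau r\big).$$

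The claim follows from $1/\eta\le1+\hat Lr/(2\tau)\le M\delta_j$.

For (c), note that $|\nabla_j\phi(x)-\nabla_j\phi(x^0)|\le20\hat L\rho$. Hence $b_k\ge-40\hat L\rho-2\tau\ge-\alpha$. Moreover, $b_k<0$ whenever the second term attains the minimum in (2).

Now suppose that $b_k>0$, so that $\lambda_k=h_j'(t_k;\varsigma)$. Write $t_k=x_j+\varsigma r$, where $r\ge\delta_j/2$. Convexity gives $h_j(t_k)-h_j(x_j)\le\lambda_kr$, and therefore

$$\Gamma_j(t_k)\ge r(b_k+2\tau).$$

Comparing with (b) gives $rb_k\le M\delta_j\pi_j$. Thus $b_k\le2M\pi_j\le2M\Delta\le\alpha$.

Finally, the two outward derivatives of $h_j$ have a nonnegative sum. If both pressures were positive, their sum would be at most $-4\tau$, which is impossible. ∎

**Lemma 2 (Regularizer).** *We have $\omega\ge0$, and $\omega(w)\le\Omega$ whenever $\|w\|_1\le R$. Let $V$ be the sum of $\omega$ and a closed proper convex function, and let $\hat z$ minimize $V$ over a convex set $C$.*

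*(a) For every $z\in C$,*

$$V(z)-V(\hat z)\ge\frac{\|z-\hat z\|_1^2}{2\big(R+\max\{\|z\|_1,\|\hat z\|_1\}\big)}.$$

*(b) If $x^*\in C$ and $V(x^*)-V(\hat z)\le2\Omega$, then $\|\hat z\|_1\le6\Omega$.*

*Proof.* By definition,

$$\frac1{|t|+\beta}\le\omega_0''(t)\le\frac2{|t|+\beta}.$$

The upper bound gives $\omega_0(t)\le2|t|\log(1+|t|/\beta)$, which proves the first claim.

By optimality of $\hat z$, the difference $V(z)-V(\hat z)$ is at least the Bregman divergence $\omega(z)-\omega(\hat z)-\langle\nabla\omega(\hat z),z-\hat z\rangle$. Let $v=z-\hat z$. At any point $w$ of the segment from $\hat z$ to $z$, the Cauchy–Schwarz inequality gives

$$\sum_j\omega_0''(w_j)v_j^2\ge\frac{\|v\|_1^2}{\|w\|_1+R}.$$

Integrating along the segment proves (a).

For (b), let $D=\|x^*-\hat z\|_1$. Since $\Omega\ge2R$, part (a) gives $D^2\le4\Omega(2R+D)\le4\Omega(\Omega+D)$. Hence $D\le5\Omega$, and $\|\hat z\|_1\le R+D\le6\Omega$. ∎

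The function $\omega$ grows superlinearly, so all the minimizers used below exist.

**Lemma 3 (Achlioptas, 2003).** *There is an absolute constant $c>0$ with the following property. Let $Q$ have $r$ rows and independent entries uniform on $\{\pm1/\sqrt r\}$. For each fixed vector $v$, with probability at least $1-2e^{-cr}$,*

$$\tfrac12\|v\|_2\le\|Qv\|_2\le2\|v\|_2.$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1

We may assume that $G(y)<\infty$. Call a point $x$ *bad* if $G(x)>G(y)+\frac34\Delta$. Since $G$ never increases, a bad output means that all iterates were bad.

We first analyze the *ideal run*, in which Step 1 is carried out exactly. By Lemma 1(c), $|b_k|\le\alpha\le c_k$. Face $k$ therefore fires with probability exactly $|b_k|/c_k$.

**Step 1: An inequality at bad points.** Suppose that the current point $x$ is bad. Then $G(x^0)-G(x)<\Delta/4$. By Lemma 1(a), the total $\ell_1$ length of the steps so far is less than $\Delta/(4\tau)=4\rho$.

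Let $\bar y$ be the projection of $y$ onto the current box, and put

$$p_j=|y_j-\bar y_j|=\big(|y_j-x_j^0|-\delta_j\big)_+.$$

Let $k(j)$ be the face of coordinate $j$ on the side of $y_j$, chosen arbitrarily if $y_j=x_j^0$. This face does not depend on time.

If $p_j>0$, then $\bar y_j=t_{k(j)}$, and convexity gives $h_j(y_j)\ge h_j(\bar y_j)+\lambda_{k(j)}p_j$. Consequently, for every $j$,

$$\Gamma_j(y_j)\le\Gamma_j(\bar y_j)+p_j\big(b_{k(j)}+2\tau\big).$$

We also have $|\bar y_j-x_j|+p_j\le|x_j-x_j^0|+|y_j-x_j^0|$. Convexity of $\phi$ and Lemma 1(b) now give

$$\tfrac34\Delta<\sum_j\Gamma_j(y_j)\le2\tau(4\rho+\rho)+M\sum_j\delta_j\pi_j+\sum_jp_jb_{k(j)}.$$

Since $10\tau\rho=\frac58\Delta$, we obtain

$$M\sum_j\delta_j\pi_j+\sum_jp_jb_{k(j)}\ge\frac\Delta8.\tag{4}$$

**Step 2: The number of bad iterations.** Define

$$\Psi=\sum_jp_j\Big(c_{k(j)}+\alpha\log_2\frac\rho{\delta_j}\Big).$$

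If $p_j>0$ then $\delta_j<\rho$, so $\Psi\ge0$. Consider the $j$th term during one iteration.

- Suppose that $\delta_j$ grows. Then it at least doubles, $p_j$ does not increase, and the counter is reset to $\alpha$. The new term is at most $p_j\alpha\log_2(\rho/\delta_j)$, in terms of the old values. So the term falls by at least $p_jc_{k(j)}$.
- Suppose that $\delta_j$ does not grow. The term rises by $p_jc_{k(j)}$ if $k(j)$ fires with negative pressure, and otherwise it is unchanged.

A firing with positive pressure makes $\delta_j$ grow. For either sign of the pressure, the expected change of the term is therefore at most $-p_jb_{k(j)}$.

By Lemma 1(a), the expected decrease of $G$ is at least $\sum_j\delta_j\pi_j/(40\rho)$. Together with (4), this shows that the nonnegative potential

$$\Psi+40\rho M\big(G(x)-\inf G\big)$$

falls by at least $\Delta/8$ in conditional expectation at each iteration that starts at a bad point. Its initial value is at most

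$$\rho\alpha(1+\log_2d)+40m\Delta\le72\,m\Delta\log_2d.$$

The expected number of such iterations is thus at most $576\,m\log_2d$. By Markov's inequality, there are $T$ of them with probability at most $1/4$.

**Step 3: The box stays small.** By Lemma 1(c), the expected increase of $W$ caused by firings in one iteration is at most

$$\frac{2M}\alpha\sum_j\delta_j\pi_j\le\frac{5\rho}\Delta\,\mathbb E[\text{decrease of }G\text{ in this iteration}].$$

Over the whole run, firings therefore increase $W$ by at most $5\rho$ in expectation.

The total increase of $\delta_j$ caused by Step 4 is at most the last value assigned there. That value is at most four times the distance traveled by coordinate $j$. If the output is bad, Step 4 therefore adds less than $16\rho$ to $W$.

Initially $W=\rho$. So the run can stop with $W>40\rho$ and a bad output only if firings add more than $23\rho$. This has probability at most $5/23<1/4$. Combined with Step 2, the ideal run has a bad output with probability at most $1/2$.

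**Step 4: The number of firings.** Each radius grows at most $\log_2(40d)+1$ times. This bounds both the firings with positive pressure and the resets of the counters.

Between two resets, a face fires with negative pressure at most $\lceil\log_2T\rceil$ times while $c_k<\alpha T$. When $c_k\ge\alpha T$, it fires with probability at most $1/T$ per iteration. The expected number of firings in the ideal run is therefore $O(d\log d\log T)$.

Let $v^t\in\mathbb R^{2d}$ have entries $b_k/c_k$ at iteration $t$. Since $|v_k^t|$ is the firing probability, we have shown that

$$\mathbb E\sum_t\|v^t\|_1=O(d\log d\log T).\tag{5}$$

**Step 5: Implementation by probes.** First read $\nabla\phi(x^0)$, using $d$ probes. Put the faces at the leaves of a balanced binary tree. For a node $I$, let $v_I^t$ be $v^t$ with all entries outside the subtree of $I$ set to zero.

Draw one matrix $Q$ as in Lemma 3, with $r=O(\log(dT))$ rows. Each entry of $Qv_I^t$ is a known affine function of $\nabla\phi(x)$. So this vector costs $r$ probes.

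To find the faces that fire, start at the root. Visit the children of $I$ whenever $\|Qv_I^t\|_2\ge U/2$. At a leaf $k$, the vector $Qv_I^t$ determines $v_k^t$, and we test $|v_k^t|\ge U$ exactly.

The ideal run is independent of $Q$, and it involves at most $4dT$ vectors $v_I^t$. With probability at least $7/8$, the conclusion of Lemma 3 holds for all of them. On this event the search expands every ancestor of a firing face. By induction, the implemented run then coincides with the ideal run.

On the same event, an expanded node satisfies $U\le4\|v_I^t\|_1$. Given the state at the start of iteration $t$ of the ideal run, the expected number of nodes satisfying this inequality is at most

$$\sum_I4\|v_I^t\|_1=O(\log d)\,\|v^t\|_1.$$

By (5), the number of node visits is thus bounded by a random variable with expectation $O(T+d\log^2d\log T)$.

Stop the algorithm, and return the current point, if the visits exceed eight times this bound. This adds at most $1/8$ to the failure probability. The number of probes is then always $m\cdot\mathrm{polylog}(m)$, and $G$ never increases. The success probability is at least $\frac12-\frac18-\frac18=\frac14$. ∎

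### B.2 Proof of Theorem 2

Let $\mathcal B=\{z:\|z\|_1\le48\Omega\}$ and $V_s=\omega+\sum_{r\le s}a_r(l_r+g)$. We prove by induction that, unless one of the repetition loops fails,

$$\tilde x_s\in\mathcal B\qquad\text{and}\qquad B_sF(\tilde x_s)\le\min V_s+\frac{s\Omega}{\mathcal S}.\tag{6}$$

This is clear for $s=0$. Fix $s\ge1$, and assume (6) for all earlier epochs. The first term $\phi$ of $G_s$ has smoothness constant $La_s^2/B_s\le4d/R=\hat L$.

For $z\in\operatorname{dom}g$, let $x_z=\theta z+(1-\theta)\tilde x_{s-1}$, and let $l^z$ be the tangent of $f$ at $x_z$. Put

$$V^z=V_{s-1}+a_s(l^z+g).$$

Since $\nabla\phi(z)=a_s\nabla f(x_z)$, the function $V^z$ is, up to a constant, $G_s$ with $\phi$ linearized at $z$.

We have $B_sf(x_z)=B_{s-1}l^z(\tilde x_{s-1})+a_sl^z(z)$. Convexity of $f$ and $g$ then gives

$$B_sF(x_z)\le B_{s-1}F(\tilde x_{s-1})+a_s\big(l^z(z)+g(z)\big).$$

Using the induction hypothesis for the first inequality, and convexity for the second, we obtain

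$$V^z(z)\ge B_sF(x_z)-\frac{(s-1)\Omega}{\mathcal S},\qquad V^z(x^*)\le B_sF(x^*)+\Omega.\tag{7}$$

**Step 1: The minimizer of the subproblem.** Let $z^\circ$ minimize $G_s$. By the optimality condition, it also minimizes $V^{z^\circ}$. Then (7) and Lemma 2(b) give $\|z^\circ\|_1\le6\Omega$.

The vector $(\nabla\phi(0)+\mu_{s-1})/B_s$ is an average of gradients of $f$ at points of $\mathcal B$. It is therefore within $54L\Omega$ of $\nabla f(z^\circ)$ in the $\ell_\infty$ norm. By convexity of $\phi$ and then of $f$,

$$\begin{aligned}
G_s(0)-G_s(z^\circ)&\le B_s\big(-\langle\nabla f(z^\circ),z^\circ\rangle+g(0)-g(z^\circ)+324L\Omega^2\big)\\
&\le B_s\big(F(0)-F(z^\circ)+324L\Omega^2\big)\\
&\le B_s(E+324L\Omega^2).
\end{aligned}$$

**Step 2: Solving the subproblem.** Define

$$P_\Delta(z)=G_s(z)-G_s(z^\circ)+\frac\Delta{48\Omega}\|z\|_1\ge0.$$

We claim that the while loop maintains $P_\Delta(z)\le\Delta$. By Step 1, this holds initially.

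The inequality implies $z\in\mathcal B$. Lemma 2(a) then gives

$$\|z-z^\circ\|_1^2\le2(R+48\Omega)\Delta\le100\,\Omega\Delta.$$

So Theorem 1 applies to each call of Box, with $y=z^\circ$. Since $P_\Delta(z^\circ)\le\Delta/8$, a successful call gives $P_\Delta(z)\le\frac78\Delta$, and later calls preserve this. Because $P_{7\Delta/8}\le P_\Delta$, the claim continues to hold after $\Delta$ is reduced.

All $J$ calls for one value of $\Delta$ fail with probability at most $(3/4)^J$. An epoch uses at most

$$H=O\big(\log(2+d\mathcal S+E/(LR^2))\big)$$

values of $\Delta$. With $J=\lceil4\log(\mathcal SH/p)\rceil$, the total failure probability over all epochs is at most $p$.

The epoch thus ends with a point $z_s\in\mathcal B$ such that $G_s(z_s)\le\min G_s+\xi$. In particular, $\tilde x_s\in\mathcal B$.

**Step 3: Closing the induction.** We have $V_s=V^{z_s}$. Let $\hat z$ minimize $V_s$ over $\mathcal B$. For $\eta\in(0,1]$, smoothness of $\phi$ and convexity of $V_s$ give

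$$-\xi\le G_s\big(z_s+\eta(\hat z-z_s)\big)-G_s(z_s)\le\eta\big(V_s(\hat z)-V_s(z_s)\big)+\tfrac{\hat L}2\eta^2(96\Omega)^2.$$

Take $\eta=1/(96^2\hat L\Omega\mathcal S)$. Our choice of $\xi$ satisfies $\xi\le\eta\Omega/(2\mathcal S)$. Hence $V_s(z_s)-V_s(\hat z)\le\Omega/\mathcal S$, and (7) gives

$$V_s(\hat z)\ge B_sF(\tilde x_s)-\frac{s\Omega}{\mathcal S}.$$

It follows that $V_s(x^*)-V_s(\hat z)\le2\Omega$. By Lemma 2(b), $\hat z$ lies in the interior of $\mathcal B$, so it is a global minimizer of $V_s$. This proves (6).

**Step 4: Accuracy and cost.** Let $\|w\|_1\le R$. By (6) and $\omega(w)\le\Omega$,

$$B_{\mathcal S}F(\tilde x_{\mathcal S})\le\sum_sa_sl_s(w)+B_{\mathcal S}g(w)+2\Omega.$$

Since $2\Omega/B_{\mathcal S}\le\epsilon$, this is (3). Taking $w=x^*$ gives the bound on the objective.

Each call of Box has $m=d+1600\hat L\Omega=O(d\log d)$, and a probe of $\phi$ is one probe of $f$. An epoch therefore uses $\tilde O(d)$ probes, including the full gradient in its last step. The total is $\tilde O(d\mathcal S)=\tilde O\big(d+\sqrt{dLR^2/\epsilon}\big)$. ∎

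## C Proofs for Section 4

### C.1 Proof of Theorem 3

It suffices to implement one call of Box in time $\tilde O(nd)$. Write $A_j$ for the $j$th column of $A$, and $Q_k$ for the column of $Q$ that belongs to face $k$.

Maintain $Az$ and the vector

$$\zeta=a_s\nabla\Phi\big(\theta Az+(1-\theta)A\tilde x_{s-1}\big).$$

A coordinate step updates both in time $O(n)$, and $\nabla_j\phi(z)=A_j^\top\zeta$.

At each node $I$ of the tree, store

$$C_I=\sum_{k=(j,\varsigma)\in I}\frac{\varsigma}{c_k}Q_kA_j^\top\in\mathbb R^{r\times n},\qquad o_I=\sum_{k\in I}\frac{\lambda_k+2\tau}{c_k}Q_k\in\mathbb R^r.$$

Then $Qv_I=-C_I\zeta-o_I$, so a node visit takes time $O(rn)$. The tree is built from the leaves upward in time $O(rnd)$.

A firing, or the growth of a radius, changes at most two leaves. Updating their ancestors takes time $O(rn\log d)$. The number of such events is at most the number of node visits plus $T$, which is $\tilde O(d)$. A tree of partial sums of the radii supports sampling a coordinate in time $O(\log d)$.

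Finally, the one-dimensional functions are convex and piecewise quadratic. They have $\tilde O(1)$ pieces in the relevant range, since the breakpoints of $\omega_0$ grow geometrically. Their derivatives and minimizers can therefore be computed in time $\tilde O(1)$. ∎

### C.2 Proof of Corollary 2

Let $\gamma=\epsilon/2$ and $\nu=\gamma/\log(2n)$. Put $\chi(q)=\log n+\sum_iq_i\log q_i$ when $\mathcal Q$ is the simplex, and $\chi(q)=\frac12\|q\|_2^2$ when it is the ball. Define

$$\mathcal H(w)=\max_{q\in\mathcal Q}q^\top w,\qquad \mathcal H_\nu(w)=\max_{q\in\mathcal Q}\{q^\top w-\nu\chi(q)\}.$$

Then $\mathcal H-\gamma\le\mathcal H_\nu\le\mathcal H$. The gradient of $\mathcal H_\nu$ is the maximizing $q$, which can be computed in time $O(n)$. In both settings, $x\mapsto\mathcal H_\nu(Ax)$ is $(1/\nu)$-smooth (Nesterov, 2005).

Let $g$ be the indicator of the nonnegative orthant, and let

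$$f(x)=\mathcal H_\nu(Ax)+\tfrac12(\mathbf 1^\top x)^2-2\,\mathbf 1^\top x.$$

After a row of ones is appended to $A$, this is a linear model with $L=1/\nu+1$. For $t\ge0$ and $u\in\mathcal P_d$, we have $|\mathcal H(Au)|\le1$ and

$$F(tu)\ge t\,\mathcal H(Au)+\tfrac12t^2-2t-\gamma\ge-\tfrac12\big(2-\mathcal H(Au)\big)^2-\gamma.\tag{8}$$

Since $F(0)\le0$, Assumption 1 holds with $R=7$ and $E=5$. By Theorem 3, AccBox reaches accuracy $\gamma$ in the stated time.

Define

$$q=\sum_s\frac{a_s}{B_{\mathcal S}}\nabla\mathcal H_\nu(A\tilde x_s)\in\mathcal Q,\qquad \underline v=\min_j(A^\top q)_j\in[-1,1].$$

The averaged tangent in (3) is at most $q^\top Aw+\frac12(\mathbf 1^\top w)^2-2\,\mathbf 1^\top w$. Take $w=(2-\underline v)e_j$ for a minimizing index $j$. This gives

$$F(\tilde x_{\mathcal S})\le-\tfrac12(2-\underline v)^2+\gamma.\tag{9}$$

The right side is less than $-\gamma\le F(0)$, so $\tilde x_{\mathcal S}\ne0$. Put $u=\tilde x_{\mathcal S}/\|\tilde x_{\mathcal S}\|_1$ and $\bar v=\mathcal H(Au)$, so that $\underline v\le\bar v\le1$. By (8) and (9), the duality gap satisfies

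$$\bar v-\underline v\le\tfrac12(\bar v-\underline v)(4-\bar v-\underline v)=\tfrac12(2-\underline v)^2-\tfrac12(2-\bar v)^2\le2\gamma=\epsilon.$$

This proves the corollary. ∎

### C.3 Proof of Theorem 4

Let $x^*$ minimize $F$ over $\mathcal P_d$. By convexity,

$$F(x)-F(x^*)\le\sum_jx_j^*\,r_j(x).\tag{10}$$

Scan the scores at $e_1$, and start from the vertex $e_j$ with the largest score. Smoothness and (10) give

$$F(e_j)\le F(e_1)-r_j(e_1)+2L\le F(x^*)+2L.$$

Then run phases with $\gamma=L,L/2,\dots$, ending with the first $\gamma\le\epsilon$.

Consider a phase whose initial gap is at most $2\gamma$. All scores are at most $4L$, since otherwise a full step would lower $F$ by more than $2L$. A step on an index with score $r>0$ therefore lowers $F$ by at least $r^2/(8L)$. All steps are on violated indices, so the phase has at most $64L/\gamma$ steps. Summing over the phases gives $O(\kappa)$ steps, which proves the claim about nonzero entries.

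Let $p'$ be $p$ divided by the number of phases, and set

$$\Lambda=\log_2(ed),\qquad K=\big\lceil4(L\Lambda^2/\gamma)^{1/3}\big\rceil,\qquad Y=\lceil64L/\gamma\rceil+K,\qquad N=\lceil2K\log(Y/p')\rceil.$$

**Step 1: Few indices are violated.** Split the draws into runs, each ending with a step or with a scan. There are at most $Y$ runs, each with at most $N$ draws.

Suppose that, at the start of a run, the violated indices have probability more than $1/K$ under one of the two mixed distributions. Then all $N$ draws miss them with probability at most $e^{-N/(2K)}\le p'/Y$. Hence, with probability at least $1-p'$, every round satisfies

$$|\mathcal V_t|\le d/K,\qquad \sum_{j\in\mathcal V_t}w_j\le\|w\|_1/K.\tag{11}$$

**Step 2: Convergence.** By (11), the final total weight is at most $d(1+1/K)^K\le ed$. Each index therefore belongs to at most $\Lambda$ of the sets $\mathcal V_t$. With $\vartheta_t=\sum_{j\in\mathcal V_t}x_j^*$, this gives $\sum_t\vartheta_t\le\Lambda$.

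Suppose that every $x_t$ has gap greater than $\gamma$. Let $\bar r_t$ be the largest score at $x_t$. By (10), $\gamma<\gamma/2+\vartheta_t\bar r_t$. Thus $\vartheta_t>0$ and $\bar r_t>\gamma/(2\vartheta_t)$.

Summing the progress of the last step of each round, and applying Jensen's inequality, we get

$$2\gamma\ge\sum_{t=1}^K\frac{\bar r_t^2}{8L}>\frac{\gamma^2}{32L}\sum_{t=1}^K\frac1{\vartheta_t^2}\ge\frac{\gamma^2K^3}{32L\Lambda^2}\ge2\gamma.$$

This is a contradiction. Since $F$ never increases, the phase ends with gap at most $\gamma$.

**Step 3: Implementation.** Store the list of steps, which determines all the points $x_t$. The weight of index $j$ at the start of round $t$ is

$$w_j^{(t)}=2^{\#\{t'<t\,:\,r_j(x_{t'})>\gamma/2\}}.$$

During scan $t$, recompute this weight only when $j\in\mathcal V_t$. By (11), this takes at most $K|\mathcal V_t|\le d$ extra probes.

The same scan records the total weight of $\mathcal V_t$. By weighted reservoir sampling, it also stores a pool of $NY$ independent samples from $w^{(t)}$ restricted to $\mathcal V_t$. The weights satisfy

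$$w_j^{(t)}=1+\sum_{t'<t}w_j^{(t')}\,\mathbf 1[j\in\mathcal V_{t'}].$$

To draw from $w^{(t)}$, choose one of these summands in proportion to its total weight. Then take a uniform index if it is the first summand, and otherwise take the next unused sample of the corresponding pool. Unused samples have not influenced the run, so each draw has the required conditional law. No pool is exhausted, because there are at most $NY$ draws.

A phase thus uses $O(dK+NY)=\tilde O(d\kappa^{1/3}+\kappa^{4/3})$ probes and $O(KNY+\kappa)=\tilde O(\kappa^{5/3})$ words. We abort if these budgets are exceeded, which can happen only on a failure event. Since $\kappa\le d$ and there are $O(\log(2\kappa))$ phases, the theorem follows. ∎
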